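# Optimal Retraining for Performative Learning: A Performative Feature Is Worth Half a Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels react to the deployed model, each training set carries a trace of the model trained before it. Cyffers, Mirrokni and Mondelli found that this feedback can lower the risk of tuned ridge regression when features outnumber samples. We determine how far the risk can be lowered by any rule that, like ridge, is refitted on the latest batch alone. In the proportional regime with $d$ unknown coefficients, $n<d$ samples per batch, $r$ performative features and small noise level $\sigma$, the optimal long-run excess risk is, up to constant factors,
$$\sigma^{2\gamma},\qquad \gamma=\Big(1-\frac{2(d-n)}{r}\Big)_+ .$$
It vanishes with the noise exactly when $n+r/2>d$, for feedback of either sign and of arbitrarily small fixed strength. The risk of ridge, in contrast, stays bounded away from zero. The upper bound comes from a rule that stores its estimate in the data distribution, one half at a time. The lower bound holds for every retraining rule and every horizon.

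## 1 Introduction

A deployed predictor can change the outcomes it predicts. The usual response is repeated risk minimization (RRM): collect a new batch, fit a new model on it, and deploy again (Perdomo et al., 2020). This procedure keeps nothing from earlier rounds. Information can still pass from one round to the next, because the old model has shaped the new labels.

Cyffers et al. (2026) showed that this can be useful. They study linear regression in which deploying $\theta$ moves the regression vector from $\theta^*$ to $\theta^*+D\theta$. In the over-parameterized regime, they prove that reinforcing feedback lowers the risk of optimally tuned ridge, to first order in $D$, and that dampening feedback raises it. The gain is modest, and its first-order coefficient tends to zero with the noise. Their analysis leaves open whether a different regularizer, or a different estimator altogether, could gain much more.

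In this work, we answer this question up to constant factors at low noise. We keep their data model and their protocol, and we optimize over all maps from a batch to a model. Our contributions are as follows.

1. We prove that every retraining rule has average excess risk at least $c\sigma^{2\gamma}$ over every horizon (Theorem 4.1). The rule may be nonlinear, randomized and time-varying, and it may know $D$. In particular, no rule has vanishing risk when $n+r/2\le d$.

2. When $n+r/2>d$, we construct a stationary rule with bounded models whose risk decays geometrically to $C\sigma^{2\gamma}$ (Theorem 5.1). As $\sigma\to0$, it beats optimally tuned ridge by an unbounded factor.

3. Together, these results give a sharp threshold (Corollary 5.2). If all $p$ coefficients are unknown and performative, and $\kappa=p/n$, the optimal risk has order $\sigma^{4/\kappa-2}$ for $1<\kappa<2$ and order one for $\kappa\ge2$. Performativity thus moves the recovery threshold from $\kappa=1$ to $\kappa=2$, and no further.

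## 2 Related work

**Performative learning.** The closest work is that of Cyffers et al. (2026), whose theory concerns ridge. Bechavod et al. (2021) showed earlier that strategic responses can help a learner recover regression coefficients. Hardt (2026) studies regularized retraining under strong affine feedback. Khorsandi et al. (2025) prove lower bounds on the speed at which population RRM reaches a stable point, and Rodemann et al. (2026) give generalization bounds under performativity. We know of no earlier determination of the minimax rate of retraining with fewer samples than unknowns.

**Communication through the environment.** Witsenhausen (1968) showed that a controller without memory can benefit from nonlinear signalling through the state. Quantization can make this benefit unbounded (Mitter and Sahai, 1999), and lattice strategies are approximately optimal (Grover et al., 2010). Our construction uses this idea, together with pre-cancellation of known interference (Costa, 1983), hashing with side information (Slepian and Wolf, 1973), and recovery of partly discrete vectors from few measurements (Wu and Verdú, 2010). Unlike in Witsenhausen's problem, no round ever observes the whole state, and each round acts as both receiver and sender.

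**Regression with limited memory.** Sharan et al. (2019) proved lower bounds for Gaussian regression with subquadratic memory. OpenAI (2026) uses posterior replicas to bound the information in a short message computed from a block of Gaussian measurements. Our Lemma A.1 belongs to the same family. Here the learner itself shapes the law of the regression vector, and we need the exact trade-off between the concentration of that law and the information extracted. The averaging step is the one used in the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). The form of the inequality was suggested by the $k$-plane transform estimates of Drury (1984) and Christ (1984). Our proofs do not invoke any of these results.

## 3 Preliminaries and problem setup

We use the Gaussian version of the model of Cyffers et al. (2026), with a worst-case target.

**Assumption 3.1 (Performative regression model).** A sample from $\mathcal D(\theta)$ is a pair $(x,y)$ with
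$$y=x^\top(\theta^*+D\theta)+w,\qquad x\sim\mathcal N(0,\Sigma),\quad w\sim\mathcal N(0,\sigma^2),$$
where $x\in\mathbb R^p$ and $w$ are independent and $D$ is diagonal. For a known $d\le p$, the target lies in
$$\Theta=\{\theta\in\mathbb R^p:\ \|\theta\|\le1,\ \theta_i=0\text{ for }i>d\}.$$
Let $P=\{i\le d: D_{ii}\neq0\}$, $r=|P|$ and $m=d-n$, where $n$ is the batch size. For a constant $M\ge2$, we assume:

- $n,m,r\ge p/M$;
- $\|\Sigma\|_{\rm op},\|\Sigma^{-1}\|_{\rm op}\le M$;
- $\|D\|_{\rm op}\le1-1/M$, and $|D_{ii}|\ge1/M$ for $i\in P$.

Thus $m$ is the number of missing samples. The choice $d=p$ describes a learner with no information on which features are predictive. The choice $d=p/2$ with $D=\operatorname{diag}(b,c)$ gives the predictive and spurious blocks of Cyffers et al., with the split revealed to the learner.

Fix an initial model with $\|\theta_0\|\le1$. At round $k\ge1$, the learner receives a batch $Z_k=(X_k,y_k)$ of $n$ fresh samples from $\mathcal D(\theta_{k-1})$. A **retraining rule** is a sequence of measurable maps
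$$\theta_k=\phi_k(Z_k,\omega),$$
where the random seed $\omega$ is independent of the target, the features and the noise. The maps may depend on $\Sigma,D,\sigma$ and $d$. A rule is **stationary** if it runs the same randomized procedure at every round.

This class contains RRM with any penalty and any schedule of penalty weights, as well as dropout and early stopping from a fresh initialization. It excludes learners that keep their previous model. Such a learner, knowing $D$, could subtract the performative term and would face ordinary regression.

As in Cyffers et al., we measure the excess risk on $\mathcal D(0)$:
$$\mathcal R(\theta)=\|\Sigma^{1/2}(\theta-\theta^*)\|^2,\qquad 
\mathcal R^*=\inf_{\text{rules}}\ \limsup_{T\to\infty}\ \sup_{\theta^*\in\Theta}\ \frac1T\sum_{k=1}^T\mathbb E\,\mathcal R(\theta_k).$$
Throughout, $\gamma=(1-2m/r)_+$. The positive constants $c,C,\sigma_0$ depend only on $M$, and $c,C$ may change from line to line.

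**Two elementary baselines.** Draw $\theta^*$ uniformly from the unit sphere of $\Theta$. If a rule is linear in the labels, as ridge is, then $\theta_k$ lies in a subspace of dimension at most $n$ that is independent of $\theta^*$. The projection of $\theta^*$ on this subspace has mean squared norm at most $n/d$. Hence, for every $D$, $\sigma$ and $k$,
$$\mathbb E\,\mathcal R(\theta_k)\ge \frac{m}{Md}.\tag{1}$$
If $D=0$, the same bound holds for every rule. Indeed, given the batch, the component of $\theta^*$ in the kernel of the first $d$ columns of $X_k$ has mean zero, and its expected squared norm is $m/d$. Vanishing risk therefore requires both feedback and nonlinearity.

## 4 Analysis of arbitrary retraining rules

We first bound what any rule can gain. The proof is in Appendix A.

**Theorem 4.1 (Excess risk, lower bound).** *Let Assumption 3.1 hold, with $0<\sigma\le\sigma_0$ and $p\ge\log^2(1/\sigma)$. For every retraining rule and every $T\ge1$,*
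$$\sup_{\theta^*\in\Theta}\frac1T\sum_{k=1}^T\mathbb E\,\mathcal R(\theta_k)\ge c\,\sigma^{2\gamma}.$$
*If, in addition, $r\le2m-p/M$ and the rule only deploys models of norm at most $M$, then $\sup_{\theta^*\in\Theta}\mathbb E\,\mathcal R(\theta_k)\ge c$ for every $k\geq1$.*

The first statement places no restriction on the deployed models. The second shows that, below the threshold, a bounded rule cannot produce even one accurate model by sacrificing all earlier rounds.

**Idea of the proof.** To each batch we attach a *resolution* $\ell_k\le\log(1/\sigma)$. Informally, $Z_k$ determines the current regression vector $\theta^*+D\theta_{k-1}$ up to an error $e^{-\ell_k}$. Writing $\rho_k^2=\mathbb E\|\theta_k-\theta^*\|^2+\sigma^2$, we prove
$$m\,\ell_{k+1}+r\log(1/\rho_k)\le(r-m)\,\ell_k+O(p).\tag{2}$$
The right side bounds the information that the new model holds about the performative coefficients. The left side shows that this information has two competing uses. One is to make the next regression vector concentrated enough to be resolved with $m$ samples missing. The other is to be accurate now. Averaged over time, (2) gives $r\log(1/\rho)\le(r-2m)_+\log(1/\sigma)+O(p)$.

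## 5 Analysis of an optimal retraining rule

The next result shows that the lower bound is attained. Its proof is in Appendix B.

**Theorem 5.1 (Excess risk, upper bound).** *Let Assumption 3.1 hold, with $\gamma\ge1/M$, $0<\sigma\le\sigma_0$ and $p\ge\log^2(1/\sigma)$. There is a stationary retraining rule that only deploys models of norm at most $C$ and satisfies*
$$\mathbb E\,\mathcal R(\theta_k)\le C\big(e^{-ck}+\sigma^{2\gamma}\big)$$
*for all $\theta^*\in\Theta$, all $\|\theta_0\|\le1$ and all $k\ge1$.*

**Idea of the construction.** Split the performative coordinates into two halves. Suppose that the learner knows $\theta^*$ to accuracy $\sigma$ on the first half, and to a coarser accuracy $\rho$ elsewhere. By moving its model a distance $O(\rho)$, it can place the first half of $\theta^*+D\theta$ on a discrete codeword. The next batch then involves only $d-r/2$ continuous unknowns, which is fewer than $n$. The next learner recovers the second half to accuracy $\sigma$, and the halves exchange roles.

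The $r/2-m$ spare measurements carry about $\log(1/\sigma)$ nats each. They must identify the codeword, which costs about $(r/2)\log(1/\rho)$ nats. Balancing the two gives $\rho=\sigma^\gamma$. The proof also has to start this cycle from no knowledge and keep decoding errors from accumulating. Gradual refinement handles the first issue, and a short hash handles the second.

**Optimal risk.** When $\gamma=0$, the rule $\theta_k=0$ already matches Theorem 4.1. We obtain the following.

**Corollary 5.2 (Optimal retraining).** *In the setting of Theorem 4.1, if $\gamma=0$ or $\gamma\ge1/M$, then*
$$c\,\sigma^{2\gamma}\le\mathcal R^*\le C\,\sigma^{2\gamma}.$$

For fixed ratios between $n,d,r$ and $p$, one of the two cases holds after enlarging $M$. The corollary compares with the behavior of ridge as follows.

- **Size of the gain.** Ridge obeys (1) at every noise level. For $d=r=p$ and $\kappa=1.1$, a ratio used in the simulations of Cyffers et al., the optimal risk has order $\sigma^{18/11}$.
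- **Sign and strength.** The first-order gain of ridge is governed by the average entry of $D$ on the predictive block. The optimal exponent depends only on the number of nonzero entries there. In particular, dampening feedback gives the same rate as reinforcing feedback.
- **Spurious features.** The entries $D_{ii}$ with $i>d$ do not affect the exponent. Features known to be spurious can carry a message, but they cannot cancel any unknown coefficient. For $d=r=p/2$, the threshold is $\kappa=4$ whatever the feedback on the spurious block.

**Risk on the shifted distribution.** The excess risk of $\theta$ on $\mathcal D(\theta)$ is $\|\Sigma^{1/2}((I-D)\theta-\theta^*)\|^2$. Both theorems, and hence the corollary, also hold for this criterion. Appendix C lists the changes to the proofs.

## 6 Conclusions

For retraining from scratch at low noise, each performative feature replaces exactly half a sample. Above the resulting threshold the optimal risk is a power of the noise level, and at or below it no rule improves on a constant. The benefit of performativity found by Cyffers et al. can therefore be made much larger, up to a limit that we have identified within constant factors.

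The optimal rule is an information-theoretic construction. It uses exact knowledge of $D$ and an exponential-time search, and its constants deteriorate as the feedback weakens or the threshold is approached. We leave open whether an efficient rule, or one that does not know $D$, can attain the same exponent.

## Impact statement

The rule in Theorem 5.1 deliberately uses a population's response as storage. It is meant as a benchmark and is not proposed for deployment. It also shows that deleting old data and old models need not remove their information from a system with feedback.

## References

- Bechavod, Y., Ligett, K., Wu, S., and Ziani, J. Gaming helps! Learning from strategic interactions in natural dynamics. AISTATS, 2021.
- Christ, M. Estimates for the $k$-plane transform. *Indiana Univ. Math. J.*, 33, 1984.
- Costa, M. Writing on dirty paper. *IEEE Trans. Inf. Theory*, 29, 1983.
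- Cyffers, E., Mirrokni, A., and Mondelli, M. Optimal regularization for performative learning. ICML, 2026. arXiv:2510.12249.
- Drury, S. W. Generalizations of Riesz potentials and $L^p$ estimates for certain $k$-plane transforms. *Illinois J. Math.*, 28, 1984.
- Grover, P., Park, S. Y., and Sahai, A. The finite-dimensional Witsenhausen counterexample. arXiv:1003.0514, 2010.
- Hardt, M. Retraining seeks stable signals. arXiv:2607.15623, 2026.
- Khorsandi, P., Gupta, R., Mofakhami, M., Lacoste-Julien, S., and Gidel, G. Tight lower bounds and improved convergence in performative prediction. NeurIPS, 2025.
- Mitter, S. and Sahai, A. Information and control: Witsenhausen revisited. In *Learning, Control and Hybrid Systems*, 1999.
- Montanari, A. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19, 2008.
- OpenAI. Posterior replicas and conditional information in Gaussian regression. Preprint, github.com/openai/math, 2026.
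- Perdomo, J., Zrnic, T., Mendler-Dünner, C., and Hardt, M. Performative prediction. ICML, 2020.
- Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
- Rodemann, J., Fischer-Abaigar, U., Bailie, J., and Muandet, K. Performative learning theory. arXiv:2602.04402, 2026.
- Sharan, V., Sidford, A., and Valiant, G. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.
- Slepian, D. and Wolf, J. Noiseless coding of correlated information sources. *IEEE Trans. Inf. Theory*, 19, 1973.
- Witsenhausen, H. A counterexample in stochastic optimum control. *SIAM J. Control*, 6, 1968.
- Wu, Y. and Verdú, S. Rényi information dimension: fundamental limits of almost lossless analog compression. *IEEE Trans. Inf. Theory*, 56, 2010.

## Appendix A. Proof of Theorem 4.1

We first analyze one batch, then derive (2), and finally sum over rounds.

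Let $L=\log(1/\sigma)$ and take $\sigma_0\le1/e$, so that $1\le L\le\sqrt p$. For a random vector $V\in\mathbb R^q$ with $q\le p$, let $\mathsf h(V)$ be the differential entropy of $\sqrt p\,V$, with $\mathsf h(V)=0$ if $q=0$. Since Gaussians maximize entropy,
$$\mathbb E\|V\|^2\le t^2\quad\Longrightarrow\quad \mathsf h(V)\le q\log t+\tfrac q2\log\tfrac{2\pi ep}{q}\le q\log t+2p.\tag{3}$$

**Lemma A.1 (Resolution of a batch).** *Let $\beta\in\mathbb R^p$ be random, with $\mathbb E\|\beta\|^2\le A^2$ and $A\ge2$. Let $Z=(X,y)$ with $y=X\beta+w$, where the $n$ rows of $X$ and the noise are as in Assumption 3.1 and independent of $\beta$. There is $\ell\in[-\log(3A),L]$, determined by the law of $\beta$, such that the following hold for every $Q\subseteq[p]$.*

*(a) If $g\in\mathbb R^Q$ is independent of $\beta$ and $\mathbb E\|g\|^2\le1$, then*
$$\mathsf h(\beta_Q+\sigma g)\le(n-|Q|)\ell+Cp\log A.$$

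*(b) If $\mathsf h(\beta_Q)=0$ and $\beta\to Z\to U$ is a Markov chain, then*
$$I(\beta;U\mid\beta_Q)\le(n-|Q|)\ell+I(Z;U)/L+Cp\log A.$$

*Proof.* Let $J=\lceil L\rceil$, so that $JL\le2p$. Given $Z$, draw $\beta^0,\dots,\beta^J$ independently from the posterior of $\beta$, and independently of $U$. Each $(\beta^j,Z,U)$ has the law of $(\beta,Z,U)$. Take $g$ independent of all these variables. For $1\le j\le J$, set
$$W_j=(\beta^0,\dots,\beta^{j-1}),\qquad\Delta_j=\beta^j-\beta^0,\qquad \tau_j^2=\sigma^2+\operatorname{dist}\big(\Delta_j,\operatorname{span}(\Delta_1,\dots,\Delta_{j-1})\big)^2.$$
Define $\ell^{(j)}=\mathbb E\log(1/\tau_j)$ and $\ell=\frac1J\sum_j\ell^{(j)}$. We have $\tau_j\ge\sigma$ and $\mathbb E\tau_j^2\le1+4A^2$, so each $\ell^{(j)}$ lies in $[-\log(3A),L]$.

*Step 1: the replicas share little information.* We show that
$$\frac1J\sum_{j=1}^JI(\beta^j;W_j)\le n\ell+Cp\log A.\tag{4}$$
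Conditional independence gives $I(Z;\beta^j\mid W_j)=I(\beta;Z)-I(\beta^j;W_j)$. Let $\Delta$ be the matrix with columns $\Delta_1,\dots,\Delta_J$. We sum over $j$ and use that $X$ is independent of $\beta^0$:
$$J\,I(\beta;Z)-\sum_jI(\beta^j;W_j)=I(Z;\beta^1,\dots,\beta^J\mid\beta^0)\ge I(X;\beta^0,\dots,\beta^J)\ge I(X;\Delta).\tag{5}$$
The Gaussian channel bound gives
$$I(\beta;Z)\le\tfrac n2\log(1+MA^2/\sigma^2)\le nL+Cp\log A.\tag{6}$$

Next, $X\Delta_j=(y-X\beta^0)-(y-X\beta^j)$, so $\mathbb E\|X\Delta_j\|^2\le4n\sigma^2$. Apply the Donsker–Varadhan inequality, conditionally on $\Delta$, to the function $-\|X\Delta\|_F^2/(2\sigma^2)$. With $X'$ an independent copy of $X$,
$$I(X;\Delta)\ge-2nJ-\mathbb E\log\mathbb E_{X'}e^{-\|X'\Delta\|_F^2/(2\sigma^2)}=-2nJ+\frac n2\,\mathbb E\log\det\Big(I+\frac{\Delta^\top\Sigma\Delta}{\sigma^2}\Big).$$
The determinant is at least $(M\sigma^2)^{-J}\det(\sigma^2I+\Delta^\top\Delta)$. The last matrix is the Gram matrix of the vectors $(\Delta_j,\sigma e_j)\in\mathbb R^{p+J}$. The $j$-th of these is at distance at least $\tau_j$ from the span of the earlier ones, so the Gram determinant is at least $\prod_j\tau_j^2$. Therefore $I(X;\Delta)\ge nJ(L-\ell)-CJp$. Together with (5) and (6), this proves (4).

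*Step 2: the earlier replicas localize the next one.* We show that
$$\mathsf h(\beta^j_Q+\sigma g\mid W_j)\le-|Q|\,\ell^{(j)}+Cp\log A.\tag{7}$$
The left side equals $\mathsf h(V\mid W_j)$, where $V=(\Delta_j)_Q+\sigma g$. Let $\Pi$ be the orthogonal projection of $\mathbb R^Q$ onto the span of $(\Delta_i)_Q$, $i<j$. It is determined by $W_j$, has rank $s\le J$, and satisfies $\|(I-\Pi)(\Delta_j)_Q\|\le\tau_j$.

Let $\nu=\lceil\log(\tau_j/\sigma)\rceil\ge0$ and $\hat\tau=\sigma e^\nu\in[\tau_j,e\tau_j]$. Comparison with the geometric law of parameter $1/2$ bounds the Shannon entropy of $\nu$:
$$H(\nu)\le1+\mathbb E\nu\le2+L+\log(3A).$$
The rescaled vector $V'=\Pi V+(I-\Pi)V/\hat\tau$ satisfies $\|V'\|\le\|\Delta_j\|+2\|g\|+1$. By (3), $\mathsf h(V')\le Cp\log A$. Given $(W_j,\nu)$, the map $V'\mapsto V$ is linear with determinant $\hat\tau^{|Q|-s}$. Hence
$$\mathsf h(V\mid W_j)\le H(\nu)+\mathsf h(V\mid W_j,\nu)\le H(\nu)+\mathsf h(V')+\mathbb E\big[(|Q|-s)\log\hat\tau\big].$$
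Since $-L\le\log\hat\tau\le1+\log\tau_j$, the last term is at most $|Q|(1-\ell^{(j)})+JL$. This proves (7).

*Step 3: the two claims.* By data processing,
$$\mathsf h(\beta^j_Q+\sigma g)\le I(\beta^j;W_j)+\mathsf h(\beta_Q^j+\sigma g\mid W_j).$$
Averaging over $j$ and using (4) and (7) gives (a). For (b), write
$$\begin{aligned}I(\beta;U\mid\beta_Q)&\le I(\beta^j;U,W_j\mid\beta_Q^j)=I(\beta^j;U,W_j)-I(\beta^j_Q;U,W_j)\\&\le I(\beta^j;W_j)+I(\beta^j;U\mid W_j)+\mathsf h(\beta^j_Q\mid W_j).\end{aligned}$$
The last line uses $I(\beta_Q^j;U,W_j)\ge I(\beta_Q^j;W_j)=-\mathsf h(\beta_Q^j\mid W_j)$. By the chain rule and data processing, $\sum_jI(\beta^j;U\mid W_j)\le I(Z;U)$. Averaging over $j$, and using (4) and (7) with $g=0$, gives (b). ∎

**From one batch to one round.** Draw the first $d$ coordinates of $\theta^*$ independently and uniformly from $[0,1/\sqrt p]$, and set the others to zero. Then $\theta^*\in\Theta$, and $\mathsf h(\theta^*_Q)=0$ for every $Q\subseteq[d]$. It suffices to bound the risk under this prior for each value of the seed, so we take the rule to be deterministic. Set
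$$R_k=\mathbb E\|\theta_k-\theta^*\|^2,\qquad\rho_k^2=R_k+\sigma^2,\qquad A_k=1+M+\sqrt{R_k}.$$
We may assume that $R_k$ is finite for the rounds under consideration.

The regression vector at round $k$ is $\beta_k=\theta^*+D\theta_{k-1}$. Both $\mathbb E\|\theta_k\|^2$ and $\mathbb E\|\beta_{k+1}\|^2$ are at most $A_k^2$. Let $\ell_k\in[-\log(3A_{k-1}),L]$ be the resolution that Lemma A.1 assigns to $\beta_k$.

**Lemma A.2 (One round).** *We have $m\ell_1\le Cp$ and, for $k\ge1$,*
$$m\ell_{k+1}+r\log(1/\rho_k)\le(r-m)\ell_k+Cp\log(A_{k-1}A_k).\tag{8}$$

*Proof.* The vector $\beta_1$ is a deterministic translate of $\theta^*$. Lemma A.1(a) with $Q=[d]$ and $g=0$ gives the first claim.

Let $N=[d]\setminus P$, so that $(\beta_k)_N=\theta_N^*$ for all $k$. Take $g,g'\sim\mathcal N(0,I_r/p)$, independent of each other and of everything else. For the analysis only, define
$$U=(D\theta_k)_P+\sigma g,\qquad V=\theta_P^*+U,\qquad Y=\theta_P^*+\rho_kg'.$$
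We have $\mathsf h(\theta_N^*)=0$ and $\mathsf h(V\mid U,\theta_N^*)=\mathsf h(\theta_P^*\mid U,\theta^*_N)=-I(\theta_P^*;U\mid\theta_N^*)$. Therefore
$$I(V;U\mid\theta_N^*)=\mathsf h(V,\theta_N^*)+I(\theta_P^*;U\mid\theta_N^*).\tag{9}$$
We bound the three terms of (9).

First, $(V,\theta_N^*)=(\beta_{k+1})_{[d]}+\sigma(g,0)$. Lemma A.1(a) with $Q=[d]$ gives
$$\mathsf h(V,\theta_N^*)\le-m\ell_{k+1}+Cp\log A_k.\tag{10}$$

Second, $\theta^*\to\beta_k\to Z_k\to U$ is a Markov chain, and $\theta_N^*$ is a function of $\beta_k$. The Gaussian channel bound gives $I(Z_k;U)\le pL+Cp\log A_k$. We apply Lemma A.1(b) with $Q=N$, noting that $n-|N|=r-m$:
$$I(\theta_P^*;U\mid\theta_N^*)\le I(\beta_k;U\mid\theta_N^*)\le(r-m)\ell_k+Cp\log(A_{k-1}A_k).\tag{11}$$

Third, each of $U$ and $V$ approximately determines $Y$. Let $D_P$ be the restriction of $D$ to $P$. The matrices $D_P$ and $I+D_P$ have bounded inverses, so
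$$\mathbb E\|Y-D_P^{-1}U\|^2\le C\rho_k^2,\qquad\mathbb E\|Y-(I+D_P)^{-1}V\|^2\le C\rho_k^2.\tag{12}$$
With every quantity conditioned on $\theta_N^*$,
$$I(V;U)\ge I(Y;U)-I(Y;U\mid V)=\mathsf h(Y)-\mathsf h(Y\mid U)-\mathsf h(Y\mid V)+\mathsf h(Y\mid U,V).$$
The first entropy is at least $\mathsf h(\theta_P^*)=0$. By (3) and (12), the second and third are each at most $r\log\rho_k+Cp$. The fourth is at least $\mathsf h(\rho_kg')\ge r\log\rho_k$. Hence
$$I(V;U\mid\theta_N^*)\ge r\log(1/\rho_k)-Cp.\tag{13}$$
Inserting (10), (11) and (13) into (9) gives (8). ∎

**Summing over rounds.** Let $\bar R=\frac1T\sum_{k=1}^TR_k$. The average excess risk is at least $\bar R/M$, so we may assume $\bar R\le1$. Then $\sum_{k=0}^T\log A_k\le CT$. Summing (8),
$$r\sum_{k=1}^T\log\frac1{\rho_k}\le(r-2m)\sum_{k=1}^T\ell_k+m\ell_1-m\ell_{T+1}+CpT\le T(r-2m)_+L+CpT.$$
The last step uses $m\ell_1\le Cp$ and $-\log(3A_{k-1})\le\ell_k\le L$. Divide by $rT$, recall that $r\ge p/M$, and apply the AM–GM inequality:
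$$\bar R+\sigma^2\ge\Big(\prod_{k=1}^T\rho_k^2\Big)^{1/T}\ge c\,\sigma^{2\gamma}.$$
Since $\gamma\le1-2/M$, the term $\sigma^2$ is absorbed when $\sigma_0$ is small. This proves the first statement.

For the second statement, the norm bound gives $A_k,\rho_k\le C$ and $\ell_k\ge-C$. The hypothesis on $r$ gives $(r-m)/m\le1-1/M$. Thus (8) implies
$$\ell_{k+1}\le(1-1/M)(\ell_k)_++C.$$
Since $\ell_1\le C$, the sequence $(\ell_k)$ is bounded by a constant. Applying (8) again gives $\rho_k\ge c$, and hence $R_k\ge c^2/2$ when $\sigma_0$ is small. ∎

## Appendix B. Proof of Theorem 5.1

The rule simulates rounded gradient descent on $\mathcal D(0)$, although no single round recovers the whole iterate. We define the simulated process, encode it in the deployed model, and show that the next round can continue it.

Again let $L=\log(1/\sigma)$. Since $p\ge L^2$, taking $\sigma_0$ small makes $p$ and $p/L$ as large as needed. Vectors indexed by a subset of coordinates are padded with zeros. We use the following standard facts.

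- **(F1)** For $t>0$, $\Pr(\chi_n^2\le nt^2)\le(\sqrt e\,t)^n$. Also, $\Pr(\chi_n^2\notin[n/2,2n])\le2e^{-cn}$.
- **(F2)** $\Pr(\|X\|_{\rm op}^2>9Mp)\le e^{-p/2}$.
- **(F3)** For $l\le p$ and $t\ge\eta$, a ball of radius $t$ contains at most $C^p(t/\eta)^l$ points of $(\eta/\sqrt p)\mathbb Z^l$. This follows by comparing volumes.

**Parameters.** Choose disjoint sets $B_0,B_1\subseteq P$ of size $a=\lfloor r/2\rfloor$, and let $F_i=[d]\setminus B_i$. Note that $B_{1-i}\subseteq F_i$. Set $\gamma'=1-m/a$. Since $\gamma\ge1/M$ and $0\le\gamma-\gamma'\le1/r$, we have
$$a-m\ge cp,\qquad\gamma'\ge c,\qquad\sigma^{\gamma'}\le C\sigma^\gamma.$$
Let $\alpha=1/(9M^2)$, $\varepsilon=\alpha/(12M)$ and $s=\lceil1/\varepsilon\rceil$. For each level $j\ge0$, define
$$\delta_j=2^{-j/s},\qquad\eta_j=\varepsilon\,2^{-\lceil j/s\rceil}/\sqrt p,\qquad\rho_j=\Lambda\delta_j^{\gamma'}.$$
Let $j_*\le CL$ be the last level with $\varepsilon\delta_j\ge\sigma$, and write $j^+=\min(j+1,j_*)$. Then $\eta_j/\eta_{j^+}\in\{1,2\}$ and $\delta_{j_*}\le C\sigma$.

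Finally, let $K$ be a prime in $[K_0^p,2K_0^p]$. The constants $K_0\ge2$ and $\Lambda\ge8$ are fixed at the end of the proof of Lemma B.2. Until then, $C$ does not depend on them.

**The simulated process.** A *state* is a tuple $(j,i,q,\bar q)$ with $0\le j\le j_*$, $i\in\{0,1\}$ and
$$q\in\eta_j\mathbb Z^d,\quad\|q\|\le2,\qquad\bar q\in\frac{\rho_j}{4\sqrt p}\mathbb Z^d,\quad\|\bar q-q\|\le\rho_j,\quad\|(\bar q-q)_{B_i}\|\le\frac{\rho_j}8.$$
Here $q$ is the iterate and $\bar q$ is a coarse copy of it. The state is *accurate* if $\|q-\theta^*\|\le\delta_j$. The *initial state* $(0,0,0,0)$ is accurate.

Given fresh features $X$ and noise $w$, let $X_{[d]}$ denote the first $d$ columns of $X$. The *successor* $(j^+,1-i,q^+,\bar q^+)$ is defined in two steps.

1. Round $\frac\alpha nX_{[d]}^\top\big(X(\theta^*-q)+w\big)$ to the nearest point $u$ of $\eta_{j^+}\mathbb Z^d$, and set $q^+=q+u$.
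2. Round $q^+_{F_i}+\bar q_{B_i}$ to the nearest point $\bar q^+$ of $\frac{\rho_{j^+}}{4\sqrt p}\mathbb Z^d$.

**Lemma B.1 (Refinement).** *The successor of an accurate state is an accurate state with probability at least $1-Ce^{-cp}$.*

*Proof.* Let $z=\theta^*-q$ and $S=X_{[d]}^\top X_{[d]}/n$. By (F1) and (F2), with the stated probability,
$$\alpha\|S\|_{\rm op}\le1,\qquad z^\top Sz\ge\|z\|^2/(2M),\qquad\|w\|^2\le2n\sigma^2.$$
Then $\|z-\alpha Sz\|^2\le\|z\|^2-\alpha z^\top Sz$, which gives $\|z-\alpha Sz\|\le(1-3\varepsilon)\delta_j$. The noise term has norm at most $\sqrt{2\alpha}\,\sigma\le\varepsilon\delta_j$. The rounding error is also at most $\varepsilon\delta_j$. Hence
$$\|q^+-\theta^*\|\le(1-\varepsilon)\delta_j\le\delta_{j^+}.$$

It remains to check that the successor is a state. We have $q^+\in\eta_{j^+}\mathbb Z^d$, $\|q^+\|\le2$ and $\|u\|\le3\delta_{j^+}\le3\rho_{j^+}/8$. The second rounding has error at most $\rho_{j^+}/8$. Since $B_{1-i}\subseteq F_i$, this also bounds $\|(\bar q^+-q^+)_{B_{1-i}}\|$. Finally, using $\rho_j\le2\rho_{j^+}$,
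$$\|\bar q^+-q^+\|\le\rho_{j^+}/8+\|(\bar q-q)_{B_i}\|+\|u\|\le\rho_{j^+}.\qquad∎$$

**Encoding a state.** Draw $\zeta_1,\dots,\zeta_d$ independently and uniformly modulo $K$. The *tag* of a state is
$$\mu=(j,i,\bar q,H_0,H_1),\qquad H_l=\sum_{t\in F_l}\zeta_t\,\frac{q_t}{\eta_j}\bmod K.$$
For every possible tag $\mu$, draw an independent vector $\xi_\mu$ uniformly from the unit ball of $\mathbb R^{B_i}$. The *codebook* $(\zeta,\xi)$ is drawn once and is part of the seed.

The *model* of a state and its *codeword* are
$$\vartheta=\bar q+D_{B_i}^{-1}\big((\bar q-q)_{B_i}+\rho_j\xi_\mu\big),\tag{14}$$
$$v=q+D\vartheta=D\bar q+q_{F_i}+\bar q_{B_i}+\rho_j\xi_\mu.\tag{15}$$
The model depends only on $(\mu,q_{B_i})$. The codeword depends only on $(\mu,q_{F_i})$, which we call the *view* of the state. Moreover,
$$\|\vartheta-q\|\le3M\rho_j,\qquad\|\vartheta\|\le4M\Lambda,\qquad\|v-(I+D)\bar q\|\le2\rho_j.\tag{16}$$

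Suppose that $\vartheta$ is deployed. The next batch has regression vector $v+(\theta^*-q)$, so
$$y-Xv=X(\theta^*-q)+w.\tag{17}$$
From the view and this batch, one can therefore compute $u$, $q^+_{F_i}$ and $\bar q^+$. By linearity, one can also compute both new hashes:
$$H_l^+=\frac{\eta_j}{\eta_{j^+}}H_l+\sum_{t\in F_l}\zeta_t\frac{u_t}{\eta_{j^+}}\bmod K.$$
This gives the successor's tag. It also gives $q^+_{B_{1-i}}$, because $B_{1-i}\subseteq F_i$. Thus *the view and the new batch determine the successor's model.*

**The rule.** To *restart* means to deploy the model of the initial state. On a batch $(X,y)$, the rule does the following.

1. With probability $\sigma^2$, using a fresh coin, restart.
2. Otherwise, go through the finitely many views of states. *Accept* a view of level $j$ if its codeword satisfies $\|y-Xv\|^2\le4Mn\delta_j^2$.
3. If exactly one view is accepted, compute the successor's model from it as above, and deploy that model if its norm is at most $4M\Lambda$. In every other case, restart.

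This rule is stationary, uses only the current batch and the seed, and deploys bounded models.

**Lemma B.2 (Decoding).** *For suitable $K_0$ and $\Lambda$ depending only on $M$, each of the following holds with probability at least $1-Ce^{-cp}$ over the codebook and the new batch.*

*(a) If the model of a fixed accurate state is deployed, its view is the only one accepted.*

*(b) If $\theta_0$ is deployed, no view is accepted.*

*Proof.* In case (a), the entries of (17) have variance at most $2M\delta_j^2$. By (F1), the true view is accepted with the required probability.

We now bound the expected number of other accepted views. Let $\beta$ be the regression vector of the batch. Fix the level $j$ and the index $i$ of the candidate view, and abbreviate $\delta=\delta_j$, $\rho=\rho_j$, $B=B_i$ and $F=F_i$. Given the codebook, (F1) shows that a candidate with codeword $v'$ is accepted with probability at most
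$$\min\{1,(C\delta/\|v'-\beta\|)^n\}.$$
All these distances are at most $C\Lambda$. Suppose that $\mathcal N(t)$ bounds the expected number of candidates of some kind with $\|v'-\beta\|\le t$. By a dyadic decomposition, the expected number of them that are accepted is at most
$$C^p\sum_t\mathcal N(t)(\delta/t)^n,\qquad t\in\{\delta,2\delta,4\delta,\dots\},\quad t\le C\Lambda.\tag{18}$$

*Candidates with another tag.* In case (b), all candidates are of this kind. Condition on $\zeta$ and, in case (a), on the vector $\xi_\mu$ of the true tag. Then $\beta$ is fixed, and $\xi_{\mu'}$ is still uniform for every other tag $\mu'$. We claim that, for $t\ge\delta$, we may take
$$\mathcal N(t)=C^pK^2(t/\rho)^a(t/\delta)^{d-a}.\tag{19}$$
The factor $K^2$ counts the hashes. For the other factors, note that by (16) a candidate within distance $t$ of $\beta$ satisfies
$$\|\bar q'-(I+D)^{-1}\beta\|\le M(t+2\rho).$$
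We count using (F3).

- If $t\le\rho$, there are at most $C^p$ choices of $\bar q'$. Given $\bar q'$, equation (15) confines $q'_F$ to a ball of radius $t$, which leaves at most $C^p(t/\delta)^{d-a}$ choices. It also confines $\xi_{\mu'}$ to a ball of radius $t/\rho$, an event of probability at most $(t/\rho)^a$.
- If $t>\rho$, both $\bar q'_B$ and $q'_F$ lie in fixed balls of radius $4Mt$. They have at most $C^p(t/\rho)^a$ and $C^p(t/\delta)^{d-a}$ choices, respectively. Given $q'_F$, there are at most $C^p$ choices of $\bar q'_F$.

This proves (19). Since $\rho^a=\Lambda^a\delta^{a-m}$, the sum (18) is at most
$$C^pK^2\Lambda^{-a}\sum_tt^m\le C^pK^2\Lambda^{-(a-m)}.\tag{20}$$

*Candidates with the true tag.* Such a candidate is specified by a grid point $q'_F\ne q_F$ of norm at most 2 that has the same hash $H_i$. For any such grid point,
$$\beta-v'=(\theta^*-q)+(q_F-q'_F),$$
which does not depend on the codebook. The integer vector $(q'_F-q_F)/\eta_j$ is nonzero, and its entries are at most $8\sqrt p/\sigma<K$ in absolute value. The hashes therefore agree with probability exactly $1/K$. By (F3), we may take $\mathcal N(t)=C^p(t/\delta)^{d-a}/K$. The sum (18) is then at most
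$$\frac{C^p}K\sum_{l\ge0}2^{-l(a-m)}\le\frac{2C^p}{K}.\tag{21}$$

Choose $K_0$ so that (21) is at most $e^{-p}$. Since $a-m\ge cp$, we can then choose $\Lambda$ so that (20) is at most $e^{-p}$. A union bound over the $2(j_*+1)\le Cp$ pairs $(j,i)$ finishes the proof. ∎

**Bounding the risk.** Fix $k$ and condition on the restart coins. Let $k_0$ be the last round up to $k$ at which the coin forced a restart, with $k_0=1$ if there is none. In the latter case, Lemma B.2(b) shows that round 1 restarts anyway, except with probability $Ce^{-cp}$.

Run the simulated process from the initial state at round $k_0$, using the features and noise of the later rounds. Each of its states is independent of the codebook and of the next round's features and noise. We may therefore apply Lemmas B.1 and B.2(a) to each simulated step, conditionally on the current state, and take a union bound. With probability at least $1-C(k-k_0+1)e^{-cp}$, all the states are accurate and all their views are decoded correctly.

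On this event, by induction, the rule deploys exactly the models of the simulated states. The level at round $k$ is $j=\min(k-k_0,j_*)$, and (16) gives
$$\mathcal R(\theta_k)\le C\rho_j^2\le C\big(e^{-c(k-k_0)}+\sigma^{2\gamma}\big).$$
Off this event, $\mathcal R(\theta_k)\le C$ by the norm bound.

It remains to average over the coins. We have $\mathbb E(k-k_0+1)\le\sigma^{-2}$, and $\Pr(k-k_0=l)\le\sigma^2$ for $l<k-1$. Hence
$$\mathbb E\,\mathcal R(\theta_k)\le C\big(e^{-ck}+\sigma^2+\sigma^{2\gamma}+\sigma^{-2}e^{-cp}\big).$$
Since $p\ge L^2$, the last term is at most $\sigma^2\le\sigma^{2\gamma}$ when $\sigma_0$ is small. ∎

## Appendix C. Risk on the shifted distribution

Let $\Gamma=(I-D)^{-1}$. This matrix is diagonal, with $\|\Gamma\|_{\rm op}\le M$, $\|\Gamma^{-1}\|_{\rm op}\le2$ and $I+D\Gamma=\Gamma$. The excess risk of $\theta$ on $\mathcal D(\theta)$ is within constant factors of $\|\theta-\Gamma\theta^*\|^2$.

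For the lower bound, redefine $R_k=\mathbb E\|\theta_k-\Gamma\theta^*\|^2$. The second-moment bounds in terms of $A_k$ still hold. The only other place where the target enters is (12), which now holds with $D_P\Gamma_P$ in place of $D_P$. Both $D_P\Gamma_P$ and $I+D_P\Gamma_P$ have bounded inverses, so the rest of Appendix A is unchanged.

For the upper bound, replace the leading term $\bar q$ in (14) by $\Gamma\bar q$. The term $D\bar q$ in (15) becomes $D\Gamma\bar q$, and (16) becomes
$$\|\vartheta-\Gamma q\|\le3M\rho_j,\qquad\|\vartheta\|\le4M\Lambda,\qquad\|v-\Gamma\bar q\|\le2\rho_j.$$
The counting in Lemma B.2 applies with $\Gamma$ in place of $I+D$. The final step then bounds $\mathbb E\|\theta_k-\Gamma\theta^*\|^2$ by $C(e^{-ck}+\sigma^{2\gamma})$. ∎
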